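\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Identifying dose--response distributions in instrumental variable models with optimally chosen treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In instrumental variable models with a continuous treatment and general heterogeneity, sharp bounds on causal effects are the values of a linear program over distributions of response paths. This article solves the program for the distribution of each potential outcome in closed form when individuals choose a scalar dose to maximize their outcome net of a common cost, whose slope is shifted by a continuous instrument. If the cost is known and choices skip no doses, as under diminishing net returns, the distribution at each dose is point identified among those whom the instrument moves across that dose. Heterogeneity may be infinite dimensional in both equations, and no rank invariance is needed. If the cost is unknown, the costs consistent with the data are characterized exactly. Point identification then persists under completeness if the effect of the instrument on the cost is known, and under a tail condition if the marginal cost is only known to be piecewise analytic. Finally, consider $d$ treatments bought at linear prices with full support, and responses that are smooth, uniformly concave and constant over time. Then $T$ observations per individual identify the potential outcome distributions in every population if and only if $d\le 2T-1$.
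\end{abstract}

\section{Introduction}
The standard results that point identify the effect of a continuous endogenous treatment restrict how individuals may differ. They require a scalar unobservable that enters monotonically in the treatment equation (Imbens and Newey 2009), in the outcome equation (Chernozhukov and Hansen 2005), or in both (D'Haultf{\oe}uille and F\'evrier 2015, Torgovitsky 2015). Kasy (2014) proposed monotonicity in the instrument as a replacement, but the argument turned out to need one-dimensional heterogeneity in the first stage after all (Hoderlein, Holzmann, Kasy and Meister 2017). Identification can fail even when both equations are linear with random coefficients (Hoderlein, Holzmann and Meister 2017).

Gunsilius (2019) therefore turns to bounds. He treats each individual as a pair of paths, extends the linear program of Balke and Pearl (1997) to distributions on these paths, and approximates the program by sampling. Kilbertus, Kusner and Silva (2020) and Padh et al.\ (2023) develop related numerical methods. An attraction of the path representation is that a model of behavior can be imposed by deleting the paths it excludes. This raises the question of whether behavior can do the work that scalar heterogeneity does in the classical results.

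This article shows that it can. The behavioral model is the extended Roy model with a continuum of treatments: each individual chooses the dose that maximizes her outcome minus a cost, and the instrument shifts the marginal cost. The cost is common to all individuals, while the response functions differ freely. Imbens and Newey (2009) motivate their scalar first stage with a choice model of this kind. There are three main results.

First, if the cost is known and choices skip no doses, the distribution of the potential outcome $Y_x$ is point identified for the compliers at $x$, the individuals whom the instrument moves across the dose $x$. The identified set for the whole population is explicit. When everybody is a complier at $x$, a condition that can be read off the data,
\begin{equation}\label{eq:intro}
E[\varphi(Y_x)]=E\big[\varphi(V)-\varphi'(V)\,\omega\big]
\end{equation}
for all bounded Lipschitz $\varphi$, where $V$ and $\omega$ are explicit functions of one observation $(Y,X,Z)$. The upper and lower values of the infinite dimensional program then coincide and can be estimated by a sample mean.

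Second, the cost need not be known. A family of stochastic dominance inequalities exhausts the empirical content of the model and describes the identified set of costs. The complier distributions remain point identified in two cases: the effect of the instrument on the cost is known and a completeness condition holds, or the marginal cost is an unknown piecewise analytic function and outcomes fan out with the dose in a sense made precise below.

Third, there is an exact limit to the number of treatments that can be handled. With $d$ treatments, linear prices with full support, and smooth, uniformly concave responses that do not change over time, $T$ observations per individual suffice for every population if and only if $d\le 2T-1$. In particular, with two treatments a cross section can fail to identify even an average treatment effect.

The closest earlier work concerns the Roy model with finitely many sectors, mostly two (Heckman and Honor\'e 1990, D'Haultf{\oe}uille and Maurel 2013, Eisenhauer, Heckman and Vytlacil 2015, Mourifi\'e, Henry and M\'eango 2020, Lee and Park 2023). The idea that costs can be learned from individuals who are indifferent between treatments comes from that literature. For continuous choices, Aguiar, Kashaev and Allen (2023) recover production sets from profits by duality, assuming that firms are ranked by a scalar productivity. The present article uses the same duality without a ranking. Other recent work on continuous treatments restricts the dependence between the unobservables (Chernozhukov, Fern\'andez-Val, Han and W\"uthrich 2024), restricts the interaction of instrument and confounder (Chen, Zhang and Cui 2026), or derives bounds under a scalar first stage (Tan, Blanchet and Syrgkanis 2026). These assumptions and the present ones are not nested.

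Section \ref{sec:setup} explains the idea and gives examples. Section \ref{sec:formal} contains the formal results: the solution of the program (Theorem \ref{thm:main}), unknown costs (Theorems \ref{thm:content} and \ref{thm:cost}), unobserved cost shocks (Proposition \ref{prop:shock}), several treatments (Theorem \ref{thm:order}), and estimation (Proposition \ref{prop:est}). Section \ref{sec:concl} discusses what remains open. Proofs are collected in the appendix.

\section{Intuitive setup and examples}\label{sec:setup}
\subsection{The model}
The outcome $Y$, the treatment $X$ and the instrument $Z$ satisfy
\[
Y=h(X,W),\qquad X=g(Z,W),\qquad Z\text{ independent of }W,
\]
where $W$ takes values in an arbitrary probability space. Write $Y_x=h(x,W)$ and $X_z=g(z,W)$. A \emph{population} is a law for these paths. The data reveal the law $P_z$ of $(X,Y)$ given $Z=z$. The program of Gunsilius (2019) for a feature of the distribution of $Y_x$ is
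\begin{equation}\label{eq:lp}
\inf/\sup\ E[\varphi(Y_x)]\qquad\text{s.t.}\qquad (X_z,Y_{X_z})\sim P_z\quad\text{for all }z,
\end{equation}
taken over populations supported on the permitted paths. Here the permitted paths satisfy
\begin{equation}\label{eq:roy}
X_z\in\argmax_{x\in\X}\ \{Y_x-C(x,z)\}
\end{equation}
for a cost function $C$. The leading case is $C(x,z)=zx$, where the instrument is a price. The outcome is measured on the scale on which it enters the objective, for instance log earnings. Everything may be conditioned on covariates.

\subsection{Outline of the approach}
Fix a dose $x$. For an individual observed at $(Y,X,Z)$ define
\begin{equation}\label{eq:V}
V=Y-C(X,Z)+C(x,Z),\qquad \Delta=\partial_zC(X,Z)-\partial_zC(x,Z).
\end{equation}
The number $V$ is the outcome at dose $x$ that would make her indifferent between $x$ and her actual choice. Let $V_z$ and $\Delta_z$ be the values these variables would take at $Z=z$. Revealed preference gives $V_z\ge Y_x$, with equality when $x$ is optimal at $z$. So if $x$ is ever optimal,
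\[
Y_x=\min_z V_z .
\]

This does not yet identify anything. Each individual is seen at a single $z$, and the one-point distributions of a stochastic process do not determine the distribution of its minimum. Two further facts close the gap. By the envelope theorem, $dV_z/dz=-\Delta_z$, so one observation reveals both the level and the slope of the individual's path. And since $X_z$ decreases in $z$, the path first falls and then rises. Such a path descends through each level between its starting point and its minimum exactly once. The probability that it gets below a level is therefore an expected number of crossings, up to a boundary term. As in the formula of Rice (1945), expected numbers of crossings depend only on the joint law of level and slope at each single $z$.

Gunsilius (2019, Section 2.2) argues informally that intersecting paths preclude point identification. In the present model the paths may intersect everywhere and individuals cannot be matched across values of $z$. The count of crossings does not depend on how they are matched.

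\subsection{Examples}
\paragraph{Example 1: Returns to schooling.}
In a version of the model of Card (2001), log earnings are $Y_x=A+Bx-\Gamma x^2/2$ with $\Gamma>0$, and the cost is $zx$. Interior choices are $X_z=(B-z)/\Gamma$. If $(A,B,\Gamma)$ has a density, ranks in the treatment change with $z$ and ranks in the outcome change with $x$. With random coefficients in the first stage, a control function does not exist in general (Kasy 2011). Theorem \ref{thm:main} applies for every joint law of $(A,B,\Gamma)$, and also after adding an arbitrary random continuous concave function to $Y_x$.

\paragraph{Example 2: Length of a program.}
Let $\X=\{0,1,\dots,r\}$ be the number of weeks spent in a program with diminishing returns, and let $Z$ be a randomized weekly fee. In ordered choice models the separate margins are usually identified with instruments that move one threshold at a time (Heckman, Urzua and Vytlacil 2006). Under \eqref{eq:roy} the single fee, which moves all thresholds together, identifies the complier distribution at each of the $r+1$ doses.

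\paragraph{Example 3: Production.}
Firms with different technologies buy $d$ inputs at exogenous prices and maximize profit. The distribution of $Y_x$ is the distribution of output if all firms were given the same inputs. Theorem \ref{thm:order} gives the number of times each firm must be observed.

\section{The formal results}\label{sec:formal}
\subsection{A rigorous definition of the choice model}
\begin{assumption}[Instrument and cost]\label{as:cost}
The set of doses $\X\subset\R$ is compact. The instrument is independent of $W$ and takes values in $[0,1]$, with distribution function $F$ and density $f>0$. The functions $C$ and $\partial_zC$ are continuous on $\X\times[0,1]$, and $\partial_zC(x,z)$ is strictly increasing in $x$.
\end{assumption}
A cost with these properties is called \emph{admissible}.

\begin{assumption}[Optimal choice]\label{as:opt}
Each path $x\mapsto Y_x$ is continuous, and \eqref{eq:roy} holds for every $z$.
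\end{assumption}
By Lemma \ref{lem:basic} in the appendix, an individual's optimal dose is nonincreasing in $z$ and is unique for all but countably many $z$. Tie-breaking therefore does not affect the data. Throughout, $X_z$ is the smallest optimal dose for $z<1$ and the largest for $z=1$. Then $X_z$ is right-continuous on $[0,1)$ and left-continuous at $1$. The same holds for $P_z$ in the weak topology, so the data determine $P_z$ for every $z$.

An individual is a \emph{complier at $x$} if $X_1\le x\le X_0$.

\begin{assumption}[No skipped doses]\label{as:skip}
For each individual, every $x\in\X$ with $X_1\le x\le X_0$ is optimal at some $z$.
\end{assumption}
This holds if the path $X_z$ is continuous. It also holds if $Y_x-C(x,z)$ is quasi-concave in $x$, which allows for jumps, kinks, corner solutions and discrete doses (Lemma \ref{lem:basic}).

\subsection{The solution of the program when the cost is known}
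With $V$ and $\Delta$ from \eqref{eq:V} and $\Delta_\pm=\max\{\pm\Delta,0\}$, define the weight
\[
\omega=\frac{F(Z)\,\Delta_++(1-F(Z))\,\Delta_-}{f(Z)} .
\]
Define also the sub-probability measures
\begin{align*}
\nu_x&=P(Y_x\in\cdot\,,\ X_1\le x\le X_0),\\
N_x&=P(V\in\cdot\,,\ X<x\mid Z=0)+P(V\in\cdot\,,\ X>x\mid Z=1).
\end{align*}
The first is the counterfactual distribution for the compliers. The second is observable, and its mass is the share of noncompliers.

\begin{theorem}[Closed-form identification]\label{thm:main}
Let Assumptions \ref{as:cost} and \ref{as:opt} hold with $C$ known, and let $x\in\X$.
\begin{itemize}
\item[(i)] The law $\mu_x$ of $M_x=\min_zV_z$ is identified. For every Lipschitz $\varphi$ with $E|\varphi(V)|<\infty$,
\begin{equation}\label{eq:main}
\int\varphi\,d\mu_x=E\big[\varphi(V)-\varphi'(V)\,\omega\big].
\end{equation}
The law $\mu_x$ stochastically dominates that of $Y_x$, and a single observationally equivalent population has $Y_x\sim\mu_x$ for all $x$.
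\item[(ii)] If Assumption \ref{as:skip} also holds, then $\nu_x=\mu_x-N_x$ is point identified. If moreover $N_x=0$, then $Y_x\sim\mu_x$.
\item[(iii)] Under Assumptions \ref{as:cost}--\ref{as:skip}, the identified set for the law of $Y_x$ consists exactly of the laws $\nu_x+N'$, where $N'$ is a measure on $\R$ with the same mass as $N_x$ and $N'((y,\infty))\le N_x((y,\infty))$ for all $y$.
\end{itemize}
\end{theorem}

For bounded nondecreasing $\varphi$, the two values of \eqref{eq:lp} under Assumptions \ref{as:cost}--\ref{as:skip} are thus $\int\varphi\,d\nu_x+N_x(\R)\inf\varphi$ and $\int\varphi\,d\mu_x$. If $N_x=0$ and $V$ has a density $f_V$, integration by parts turns \eqref{eq:main} into
\[
P(Y_x\le y)=P(V\le y)+f_V(y)\,E[\omega\mid V=y]\qquad\text{for almost every }y .
\]

\paragraph{Intuition for Theorem \ref{thm:main} and relation to other approaches.}
In the last display, the first term is the bound that revealed preference gives for each observation separately. The second term is the exact amount by which this bound falls short. The condition $N_x=0$ plays the role of the support condition in Imbens and Newey (2009). Without it, part (ii) is a result for compliers in the spirit of Imbens and Angrist (1994), obtained at each dose separately.

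For $\varphi(y)=y$, the formula reflects the familiar fact that marginal benefit equals marginal cost for those at the margin, combined with inverse density weighting as in Lewbel (2000). Means can be added up across margins, but distributions cannot. The content of the theorem is that the unknown dependence between an individual's returns at different doses drops out for every $\varphi$.

Individuals need not foresee their outcomes perfectly. Suppose that they act on $Y_x$, that the realized outcome is $Y_x+\varepsilon_x$, and that $N_x=0$. If $\varepsilon_x$ has mean zero given $(W,Z)$ and outcomes are integrable, then \eqref{eq:intro} holds for the realized outcomes with $\varphi(y)=y$. If the law of $\varepsilon_x$ given $(W,Z)$ is a fixed law that does not depend on $x$, it holds for all bounded Lipschitz $\varphi$, as one sees by convolving $\varphi$ with that law.

\subsection{Unknown costs}
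The next result determines which costs are consistent with the data. In particular, it lists all testable implications of the model.

\begin{theorem}[Empirical content]\label{thm:content}
Let $(P_z)$ be laws on $\X\times\R$ that are weakly right-continuous on $[0,1)$ and left-continuous at $1$, and let $C$ be admissible. Some population satisfying Assumption \ref{as:opt} with cost $C$ generates $(P_z)$ if and only if
\begin{equation}\label{eq:ineq}
\int\psi\big(y-C(x,z),\,y-C(x,z')\big)\,d(P_z-P_{z'})(x,y)\ \ge\ 0
\end{equation}
for all $z<z'$ and all bounded Borel $\psi$ that are nondecreasing in the first argument and nonincreasing in the second. The population can then be chosen to satisfy Assumption \ref{as:skip}.
\end{theorem}

If $C$ is only known to lie in some class of admissible costs, the identified set for the law of $Y_x$ is therefore the union of the sets in Theorem \ref{thm:main}(iii) over the members of the class that satisfy \eqref{eq:ineq}.

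To state when these costs all give the same answer, let $\X=[0,1]$ and let
\[
\zeta_x=\inf\{z: X_z\le x\},\qquad \inf\emptyset=1,
\]
be the value of the instrument at which an individual reaches the dose $x$. The finite measure
\[
Q(B)=E\int_{X_1}^{X_0}\one\{(x,Y_x,\zeta_x)\in B\}\,dx
\]
describes individuals at the margin. Its conditional law $Q_z(dx,dy)$ given the last coordinate is the distribution of dose and outcome at $Z=z$, with individuals weighted by how strongly they react to the instrument. Say that \emph{outcomes fan out} if the following holds for $Q$-almost every $z$. Whenever $0\le x<x'\le1$ and $Q_z((x,x']\times\R)>0$, the denominator below is positive for all $y$ and
\begin{equation}\label{eq:fan}
\lim_{y\to\infty}\frac{Q_z\big([0,x]\times(y-m,\infty)\big)}{Q_z\big((x,x']\times(y,\infty)\big)}=0\qquad\text{for every }m>0 .
\end{equation}
Call a function on $[0,1]$ \emph{piecewise analytic} if $[0,1]$ is a finite union of closed intervals, on each of which it agrees with a function that is real analytic near that interval. This includes splines of any degree with any knots.

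\begin{theorem}[Point identification with an unknown cost]\label{thm:cost}
Let $\X=[0,1]$ and maintain Assumptions \ref{as:cost}--\ref{as:skip}. In each of the following cases $\nu_x$ is point identified for every $x$.
\begin{itemize}
\item[(a)] The cost is $K(x,z)+C_0(x)$ with $K$ known and admissible and $C_0$ an unknown continuous function. Moreover $E|Y|<\infty$, $X$ has support $[0,1]$, and $E[b(X)\mid Z]=0$ implies $b(X)=0$ almost surely for bounded $b$. In this case $C_0$ is identified up to a constant.
\item[(b)] Beyond admissibility, the cost is only known to be continuously differentiable with $\partial_xC(\cdot,z)$ piecewise analytic for each $z$. Outcomes fan out in the true population. In this case $\partial_xC$ is identified $Q$-almost everywhere.
\end{itemize}
\end{theorem}

Case (a) covers an observed price together with an unknown nonpecuniary cost, under the bounded version of the completeness condition of Newey and Powell (2003). In case (b) even the way in which the instrument acts is unknown, as with distance to college. Condition \eqref{eq:fan} is not imposed on rival populations.

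Fanning out is a form of heteroskedasticity, and it is compatible with infinite dimensional heterogeneity. For an example, let $C=zx$ and $Y_x=A+Bx-G(x)$. Here $G$ is any random convex $C^1$ function with $G$ and $G'$ uniformly bounded, such that $r(x)=\operatorname{ess\,sup}G'(x)$ is strictly increasing. Let $B$ be independent of $G$ with a positive continuous density, and let $A$ given $(B,G)$ be $N(0,\sigma(B)^2)$ with $\sigma>0$ strictly increasing. At the margin, $B=z+G'(x)$. The numerator of \eqref{eq:fan} is then a mixture of normal tails with bounded means and standard deviations at most $\sigma(z+r(x))$. The denominator puts positive weight on strictly larger standard deviations, so \eqref{eq:fan} holds.

Costs may also vary across individuals in unobserved ways, provided that this variation is independent of the responses.

\begin{proposition}[Unobserved cost shocks]\label{prop:shock}
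Let $X$ maximize $Y_x-(Z+R)x$ over $[0,1]$, where $R$ is unobserved, and let $Z$, $R$ and the path $(Y_x)$ be mutually independent. Suppose that $Z$ has a positive density on $\R$, that the paths are concave and uniformly Lipschitz, that $E|Y_0|+E|R|<\infty$, and that the characteristic function of $R$ has no zeros. Then the law of $R$ and the law of every $Y_x$ are point identified.
\end{proposition}

\subsection{Several treatments}
Now let $x,z\in\R^d$, and let $X_z$ maximize $Y_x-z^\top x$ over $\R^d$. Each individual is observed at $T\ge1$ price vectors $Z_1,\dots,Z_T$ with the same response function. The case $T=1$ is a cross section.

\begin{assumption}[Smooth responses and rich prices]\label{as:multi}
The vector $(Z_1,\dots,Z_T)$ is independent of $W$ and has support $\R^{dT}$. The paths $x\mapsto Y_x$ are twice continuously differentiable. The eigenvalues of their Hessians lie in $[-\Lambda,-1/\Lambda]$ for a constant $\Lambda$ that may depend on the population.
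\end{assumption}

\begin{theorem}[An order condition]\label{thm:order}
Maintain Assumption \ref{as:multi}.
\begin{itemize}
\item[(i)] If $d\le2T-1$, the law of $Y_x$ is point identified for every $x$ in every population.
\item[(ii)] If $d\ge2T$, there are two observationally equivalent populations and doses $x_0,x_1$ for which both $E[Y_{x_0}]$ and $E[Y_{x_1}-Y_{x_0}]$ differ.
\end{itemize}
\end{theorem}

\paragraph{Intuition for Theorem \ref{thm:order}.}
The process $V_z$ is now a convex random field. Its minimum lies below $y$ exactly when the level set $\{V_z=y\}$ is a closed hypersurface, and the total Gauss curvature of such a surface is a constant. Integrating curvature thus replaces counting crossings, as in the theory of excursion sets (Adler and Taylor 2007). The curvature involves the determinant of a symmetric $(d-1)\times(d-1)$ block of the individual's matrix of price effects. As in Hoderlein and White (2012), observations at nearby prices reveal individual derivatives. Each additional observation gives one column of the matrix and, by symmetry, one row. This is in general too little to recover the individual's determinant, but it identifies the average determinant once $2(T-1)\ge d-1$. In the remaining cases, a determinantal differential operator produces perturbations of the population that the data cannot detect.

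\subsection{Inference results}
Return to a scalar dose. Given an independent sample of size $n$, let
\[
\hat\theta(\varphi)=\frac1n\sum_{i=1}^n\big[\varphi(V_i)-\varphi'(V_i)\,\omega_i\big].
\]

\begin{proposition}[Estimation]\label{prop:est}
Let Assumptions \ref{as:cost} and \ref{as:opt} hold, with $C$ and $f$ known and $f$ bounded away from zero.
\begin{itemize}
\item[(i)] If $\varphi$ is Lipschitz and $E[\varphi(V)^2]<\infty$, then $\hat\theta(\varphi)$ is unbiased for $\int\varphi\,d\mu_x$ and asymptotically normal at the rate $n^{-1/2}$.
\item[(ii)] Suppose that the distribution function of $\mu_x$ is H\"older smooth of order $s\in(0,2]$ near $y$. Let $\varphi_b(v)=\frac1{2b}\int_{y-b}^{y+b}\one\{v\le t\}\,dt$ with $b=n^{-1/(2s+1)}$. Then $\hat\theta(\varphi_b)$ estimates $\mu_x((-\infty,y])$ with root mean squared error $O(n^{-s/(2s+1)})$.
\end{itemize}
\end{proposition}
Under Assumption \ref{as:skip} and $N_x=0$, the mean response at a single dose is therefore estimable at the parametric rate when $E[Y^2]<\infty$. This is so even if that dose is chosen with probability zero.

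\section{Conclusion}\label{sec:concl}
When a scalar dose is chosen optimally against a common cost and no doses are skipped, the linear program on paths for a potential outcome distribution has an explicit solution. With a known cost, or an unknown one under the conditions of Theorem \ref{thm:cost}, the complier distributions are point identified whatever the dimension of the heterogeneity. The behavioral assumption is strong, and Theorem \ref{thm:content} gives all of its testable implications.

The results concern one dose at a time and make no claim about the joint law of outcomes at different doses. They do not cover unobserved costs that are correlated with the responses. Estimation with an unknown cost, and sharp bounds when $d\ge2T$, are left open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Adler, R. and J. Taylor (2007). \emph{Random Fields and Geometry}. Springer.

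Aguiar, V., N. Kashaev and R. Allen (2023). Prices, profits, proxies, and production. \emph{Journal of Econometrics} 235.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92.

Caracciolo, S., A. Sokal and A. Sportiello (2013). Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Advances in Applied Mathematics} 50.

Card, D. (2001). Estimating the return to schooling: progress on some persistent econometric problems. \emph{Econometrica} 69.

Chen, S., P. Zhang and Y. Cui (2026). Double machine learning of continuous treatment effects with additive instrumental variables. arXiv:2601.01471.

Chernozhukov, V., I. Fern\'andez-Val, S. Han and K. W\"uthrich (2024). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.

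Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73.

D'Haultf{\oe}uille, X. and P. F\'evrier (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83.

D'Haultf{\oe}uille, X. and A. Maurel (2013). Inference on an extended Roy model, with an application to schooling decisions in France. \emph{Journal of Econometrics} 174.

Eisenhauer, P., J. Heckman and E. Vytlacil (2015). The generalized Roy model and the cost-benefit analysis of social programs. \emph{Journal of Political Economy} 123.

Gunsilius, F. (2019). A path-sampling method to partially identify causal effects in instrumental variable models. arXiv:1910.09502.

Heckman, J. and B. Honor\'e (1990). The empirical content of the Roy model. \emph{Econometrica} 58.

Heckman, J., S. Urzua and E. Vytlacil (2006). Understanding instrumental variables in models with essential heterogeneity. \emph{Review of Economics and Statistics} 88.

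Hoderlein, S., H. Holzmann, M. Kasy and A. Meister (2017). Corrigendum: Instrumental variables with unrestricted heterogeneity and continuous treatment. \emph{Review of Economic Studies} 84.

Hoderlein, S., H. Holzmann and A. Meister (2017). The triangular model with random coefficients. \emph{Journal of Econometrics} 201.

Hoderlein, S. and H. White (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. \emph{Journal of Econometrics} 168.

Imbens, G. and J. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.

Imbens, G. and W. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77.

Kamae, T., U. Krengel and G. O'Brien (1977). Stochastic inequalities on partially ordered spaces. \emph{Annals of Probability} 5.

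Kasy, M. (2011). Identification in triangular systems using control functions. \emph{Econometric Theory} 27.

Kasy, M. (2014). Instrumental variables with unrestricted heterogeneity and continuous treatment. \emph{Review of Economic Studies} 81.

Kilbertus, N., M. Kusner and R. Silva (2020). A class of algorithms for general instrumental variable models. \emph{Advances in Neural Information Processing Systems} 33.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20.

Lee, J. H. and B. G. Park (2023). Nonparametric identification and estimation of the extended Roy model. \emph{Journal of Econometrics} 235.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics} 97.

Milgrom, P. and I. Segal (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70.

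Mourifi\'e, I., M. Henry and R. M\'eango (2020). Sharp bounds and testability of a Roy model of STEM major choices. \emph{Journal of Political Economy} 128.

Newey, W. and J. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71.

Padh, K., J. Zeitler, D. Watson, M. Kusner, R. Silva and N. Kilbertus (2023). Stochastic causal programming for bounding treatment effects. \emph{Conference on Causal Learning and Reasoning}.

Rice, S. (1945). Mathematical analysis of random noise. \emph{Bell System Technical Journal} 24.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36.

Tan, J., J. Blanchet and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Topkis, D. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research} 26.

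Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83.
\par\endgroup

\appendix
\section{Proofs}
\subsection{A preliminary lemma}
Write $\pi(z)=\max_{x}\{Y_x-C(x,z)\}$ for an individual's value function. Parts (i) and (ii) below are standard (Topkis 1978, Milgrom and Segal 2002).

\begin{lemma}\label{lem:basic}
Under Assumptions \ref{as:cost} and \ref{as:opt}, the following hold for each individual.
\begin{itemize}
\item[(i)] If $x$ is optimal at $z$ and $x'$ is optimal at $z'>z$, then $x\ge x'$. As $z'\downarrow z$, optimal doses at $z'$ converge to the smallest optimal dose at $z$. As $z'\uparrow z$, they converge to the largest. The optimum is unique for all but countably many $z$.
\item[(ii)] $\pi$ is Lipschitz with constant $\sup|\partial_zC|$, and $\pi'(z)=-\partial_zC(X_z,z)$ for almost every $z$.
\item[(iii)] Assumption \ref{as:skip} holds if $X_z$ is continuous, or if $Y_x-C(x,z)$ is quasi-concave in $x$ for each $z$.
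\end{itemize}
\end{lemma}
\begin{proof}
(i) Adding the two optimality inequalities gives $\int_z^{z'}[\partial_zC(x,s)-\partial_zC(x',s)]\,ds\ge0$, so $x\ge x'$. Limits of optimal doses are optimal by continuity, which gives the two convergence statements. Ties therefore occur only at jumps of a monotone function or at the endpoints.

(ii) The function $\pi$ is a maximum of functions with that Lipschitz constant. The function $s\mapsto\pi(s)-Y_{X_z}+C(X_z,s)$ is nonnegative and vanishes at $s=z$. Its derivative at $z$ is thus zero whenever $\pi$ is differentiable at $z\in(0,1)$.

(iii) Let $X_1\le x\le X_0$ and $\zeta=\inf\{z:X_z\le x\}$. If $\zeta=0$, then $x=X_0$. Otherwise $X_\zeta\le x\le X_{\zeta-}$, and both ends are optimal at $\zeta$. Either hypothesis then makes $x$ optimal at $\zeta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{Part 1: The formula.} Fix an individual and let $\zeta=\inf\{z:X_z\le x\}$, with $\inf\emptyset=1$. Since $V_z=\pi(z)+C(x,z)$, Lemma \ref{lem:basic} shows that
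\begin{equation}\label{eq:env}
z\mapsto V_z\text{ is Lipschitz with derivative }-\Delta_z\text{ almost everywhere.}
\end{equation}
The sign of $\Delta_z$ is that of $X_z-x$. Hence $\Delta_z>0$ for $z<\zeta$ and $\Delta_z\le0$ for $z>\zeta$, and $M_x=V_\zeta$.

Let $k(z)=\varphi(V_z)$. Then $k'=-\varphi'(V_z)\Delta_z$ almost everywhere. This holds for any bounded Borel version of $\varphi'$, because the derivative of a Lipschitz function vanishes almost everywhere on the preimage of a null set. Integration by parts on $[0,\zeta]$ and on $[\zeta,1]$ gives
\begin{align*}
\int_0^1k f\,dz-k(\zeta)&=-\int_0^\zeta k'F\,dz+\int_\zeta^1k'(1-F)\,dz\\
&=\int_0^1\varphi'(V_z)\big[F(z)(\Delta_z)_++(1-F(z))(\Delta_z)_-\big]\,dz .
\end{align*}
The last integrand and $V_z-M_x$ are bounded uniformly over individuals. Taking expectations and using the independence of $Z$ and $W$ yields $E[\varphi(V)]-E[\varphi(M_x)]=E[\varphi'(V)\omega]$. This is \eqref{eq:main}, and bounded Lipschitz functions determine $\mu_x$.

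\emph{Part 2: Compliers.} By the definition of $\pi$, we have $V_z\ge Y_x$, with equality if and only if $x$ is optimal at $z$. Thus $M_x\ge Y_x$, and under Assumption \ref{as:skip}
\begin{equation}\label{eq:touch}
V_\zeta=Y_x\quad\text{for every complier at }x .
\end{equation}
If $X_0<x$, then $\zeta=0$ and $M_x=V_0$. If $X_1>x$, then $\zeta=1$ and $M_x=V_1$. These two events and the compliers partition the population, so $\mu_x=\nu_x+N_x$. This proves (ii). Since $Y_x\le M_x$ for noncompliers, the law of $Y_x$ has the form stated in (iii).

\emph{Part 3: Sharpness.} Let $\kappa\ge0$ be a random variable, with $(W,\kappa)$ independent of $Z$, and define
\[
Y^*_t=M_t-\kappa\dist(t,[X_1,X_0]),\qquad M_t=\min_z\{\pi(z)+C(t,z)\},\qquad t\in\X .
\]
This path is continuous. It satisfies $Y^*_t-C(t,z)\le\pi(z)$, with equality at $t=X_z$, where $Y^*_t=Y_t$. So $X_z$ is still optimal, and by Lemma \ref{lem:basic}(i) it is still the conventional selection. The data are unchanged. Each $t\in\X\cap[X_1,X_0]$ is optimal at a $z$ that attains $M_t$, so Assumption \ref{as:skip} holds for $Y^*$. The choice $\kappa=0$ completes (i).

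Given $N'$ as in (iii), adjoin an independent uniform variable to $W$. The quantile coupling gives a variable $Y'\le M_x$, defined for noncompliers, with distribution $N'$. Set $\kappa=(M_x-Y')/\dist(x,[X_1,X_0])$ for noncompliers and $\kappa=0$ for compliers. Then $Y_x^*\sim\nu_x+N'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:content}}
\begin{proof}
For $z<z'$, call $(x,y)$ at $z$ and $(x',y')$ at $z'$ \emph{compatible} if each is weakly preferred to the other at its own value of the instrument, that is,
\begin{equation}\label{eq:compat}
C(x,z)-C(x',z)\le y-y'\le C(x,z')-C(x',z').
\end{equation}
The choices of an optimizing individual are compatible, which gives \eqref{eq:ineq}.

For the converse, note first that compatibility is transitive. Let $z<z'<z''$ and suppose that consecutive points are compatible. Then $x\ge x'\ge x''$ as in Lemma \ref{lem:basic}, so
\[
y-y''\ge C(x,z)-C(x',z)+C(x',z')-C(x'',z')\ge C(x,z)-C(x'',z).
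\]
The upper bound on $y-y''$ follows in the same way.

The map $(x,y)\mapsto(y-C(x,z),\,C(x,z')-y)$ is continuous and injective, and \eqref{eq:compat} says that the image of $(x,y)$ is coordinatewise at least that of $(x',y')$. By Strassen's theorem (Strassen 1965; Kamae, Krengel and O'Brien 1977, Theorem 1), two laws on $\R^2$ that are ordered by all bounded nondecreasing Borel functions have a coordinatewise ordered coupling. Thus \eqref{eq:ineq} gives a coupling of $P_z$ and $P_{z'}$ that is concentrated on compatible pairs.

Let $(z_k)$ enumerate the rationals in $[0,1]$. For each $n$, sort $z_1,\dots,z_n$ and glue the couplings of neighbors into a Markov chain. Draw the remaining coordinates independently. This gives a law on $(\X\times\R)^{\mathbb N}$ with marginals $P_{z_k}$ under which the first $n$ coordinates are pairwise compatible. These laws are tight because their marginals are fixed, and compatibility is a closed condition. A weak limit point yields a pairwise compatible sequence $(\xi_k,\eta_k)\sim P_{z_k}$.

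Define
\[
Y_x=\inf_k\{\eta_k-C(\xi_k,z_k)+C(x,z_k)\}.
\]
By compatibility each term is at least $\eta_1-2\sup|C|$. The terms are equicontinuous in $x$, so the path is finite and continuous. Compatibility also gives $Y_{\xi_k}=\eta_k$, and hence $\xi_k$ is optimal at $z_k$. For $z<1$ take $z_k\downarrow z$, and for $z=1$ take $z_k\uparrow1$. By Lemma \ref{lem:basic}(i), $(\xi_k,\eta_k)\to(X_z,Y_{X_z})$ along this sequence, so the limit has law $P_z$. Finally, $Y_x=\inf_k\{\pi(z_k)+C(x,z_k)\}=\min_z\{\pi(z)+C(x,z)\}$. Every dose is therefore optimal at some $z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cost}}
\begin{proof}
Let $C$ be the true cost. Suppose that a rival population with cost $\tilde C$ in the stated class satisfies Assumptions \ref{as:cost}--\ref{as:skip} and generates the same data. Put $D=\tilde C-C$.

\emph{Case (a).} By Lemma \ref{lem:basic}(ii),
\[
E[Y-C(X,z)\mid Z=z]+\int_0^zE[\partial_zK(X,s)\mid Z=s]\,ds
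\]
does not depend on $z$. The same holds with $\tilde C$ in place of $C$. Hence $E[D(X)\mid Z=z]$ is constant. Completeness, full support and continuity make $D$ constant. The two costs then give the same $V$ and $\Delta$, and Theorem \ref{thm:main} applies.

\emph{Case (b), Part 1: An orthogonality condition.} Fix an individual in the true population and consider the completed graph
\[
\mathcal G=\{(z,x):X_z\le x\le X_{z-}\},\qquad X_{0-}=X_0 .
\]
Parametrize it by $s=z-x$. Then $z(s)$ is nondecreasing, $x(s)$ is nonincreasing, and both are Lipschitz. At each point of $\mathcal G$ the dose $x$ is optimal at $z$. For the ends of a vertical segment this follows from Lemma \ref{lem:basic}(i), and for its interior from \eqref{eq:touch}. Consequently
\[
u(s):=Y_{x(s)}-\tilde C(x(s),z(s))=\pi(z(s))-D(x(s),z(s))
\]
is Lipschitz. We have $x(s)=X_{z(s)}$ except on the countably many vertical segments, on which $z'=0$ almost everywhere. Lemma \ref{lem:basic}(ii) therefore gives
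\begin{equation}\label{eq:u}
u'=-\partial_z\tilde C\cdot z'-\partial_xD\cdot x'\qquad\text{almost everywhere.}
\end{equation}

Take $a\in C_c^1((0,1))$ and $\Phi\in C^1(\R)$ with $\Phi'$ of compact support, and define the bounded function
\[
L(z,x,y)=a'(z)\,\Phi\big(y-\tilde C(x,z)\big)-a(z)\,\Phi'\big(y-\tilde C(x,z)\big)\,\partial_z\tilde C(x,z).
\]
The function $a(z(s))\Phi(u(s))$ vanishes at both ends of $\mathcal G$. Integrating its derivative and changing variables gives
\[
\int_0^1L(z,X_z,Y_{X_z})\,dz+\int_{X_1}^{X_0}a(\zeta_x)\,\Phi'\big(Y_x-\tilde C(x,\zeta_x)\big)\,\partial_xD(x,\zeta_x)\,dx=0 .
\]
The expectation of the first integral depends only on $(P_z)$ and $\tilde C$, so it can be computed in the rival population. There, by Lemma \ref{lem:basic}(ii), the integrand is the derivative of $a(z)\Phi(\tilde\pi(z))$, where $\tilde\pi$ is the rival individual's value function. The expectation is thus zero, and
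\[
\int a(z)\,\Phi'\big(y-\tilde C(x,z)\big)\,\partial_xD(x,z)\,dQ(x,y,z)=0 .
\]
The measure $Q$ is concentrated on $z\in(0,1)$, because $0<\zeta_x<1$ for $X_1<x<X_0$. Let $a$ vary freely and let $\Phi'$ range over a countable determining class. It follows that for $Q$-almost every $z$, with $\delta(x)=\partial_xD(x,z)$,
\begin{equation}\label{eq:orth}
\int\delta(x)\,\one\{y-\tilde C(x,z)>t\}\,dQ_z(x,y)=0\qquad\text{for all }t\in[-\infty,\infty).
\end{equation}

\emph{Part 2: The marginal cost.} Fix a $z$ at which \eqref{eq:fan} and \eqref{eq:orth} hold, and suppose that $\delta$ is not zero $Q_z$-almost everywhere. Since $\delta$ is continuous and piecewise analytic, the set $\{\delta\ne0\}$ is a finite union of disjoint relatively open intervals. Let $I$ be the rightmost one with positive $Q_z$-mass. After a change of sign, $\delta>0$ on $I$.

If $0\in I$, then $\delta\ge0$ holds $Q_z$-almost everywhere, which contradicts \eqref{eq:orth} at $t=-\infty$. Otherwise choose $[x,x']\subset I$ with $Q_z((x,x']\times\R)>0$, and let $m>\sup|\tilde C|$. As $\delta\ge0$ holds $Q_z$-almost everywhere on $[x,1]$, the integral in \eqref{eq:orth} is at least
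\[
\min_{[x,x']}\delta\cdot Q_z\big((x,x']\times(t+m,\infty)\big)-\sup|\delta|\cdot Q_z\big([0,x]\times(t-m,\infty)\big).
\]
By \eqref{eq:fan} this is positive for large $t$, a contradiction. Hence $\partial_xD=0$ holds $Q$-almost everywhere.

\emph{Part 3: The outcome distributions.} For almost every individual in the true population, the last term of \eqref{eq:u} now vanishes almost everywhere. So $u(s)=\bar u(z(s))$ for a Lipschitz function $\bar u$ with derivative $-\partial_z\tilde C(X_z,z)$. Fix $x$, and let $\tilde V_z$ and $\tilde\Delta_z$ be defined as in \eqref{eq:V} with $\tilde C$. Then $\tilde V_z=\bar u(z)+\tilde C(x,z)$ satisfies \eqref{eq:env} with $\tilde\Delta_z$. It also satisfies \eqref{eq:touch}, because $(\zeta_x,x)\in\mathcal G$ for a complier. Together with admissibility, these are the only properties used to derive \eqref{eq:main} and $\nu_x=\mu_x-N_x$. Evaluated with $\tilde C$, these formulas therefore return the true $\nu_x$. By Theorem \ref{thm:main} they also return the $\nu_x$ of the rival population, so the two agree.
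\end{proof}

\subsection{Proof of Proposition \ref{prop:shock}}
\begin{proof}
The first step is in the spirit of Kotlarski (1967). Let $S$ be the slope of the path at an independent uniform dose. By concavity, for almost every $z$,
\[
E[X\mid Z=z]=P(S-R>z),\qquad E[Y\mid Z=z]=E[Y_0]+E[S\,\one\{S-R>z\}].
\]
The data thus determine the law of $S-R$ and $E[S\mid S-R]$, and hence $E[R\mid S-R]$. Since $S$ and $R$ are independent, they determine
\[
\frac{E[Re^{it(S-R)}]}{E[e^{it(S-R)}]}=\frac{E[Re^{-itR}]}{E[e^{-itR}]}=i\,\frac{d}{dt}\log E[e^{-itR}]
\]
wherever $E[e^{itS}]\ne0$. As $S$ is bounded, the exceptional $t$ are isolated. Continuity and integration in $t$ identify the law of $R$.

For bounded continuous $b$, let $k(p)$ be the mean of $b(X,Y)$ when everybody faces the total price $p$. The data reveal $E[k(z+R)]$ for almost every $z$. The function $k$ is constant above the Lipschitz bound and constant below its negative, and the two constants are the limits of $E[k(z+R)]$ as $z\to\pm\infty$. The difference between two candidates for $k$ is therefore bounded with compact support, and its convolution with the law of $-R$ vanishes. Taking Fourier transforms shows that the difference is zero almost everywhere. So the law of $(X,Y)$ at almost every total price is identified. Now apply Theorem \ref{thm:main}(ii), after rescaling, on an interval of total prices that contains all slopes in its interior. On such an interval everybody is a complier at every dose.
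\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}
\begin{proof}
Let $\pi(z)=\max_x\{Y_x-z^\top x\}$. By Legendre duality, $\pi$ is twice continuously differentiable, $\nabla\pi(z)=-X_z$, and the Hessian $H_z$ of $\pi$ has eigenvalues in $[1/\Lambda,\Lambda]$. Observing $(X_z,Y_{X_z})$ is equivalent to observing $(\pi(z),\nabla\pi(z))$. By continuity and full support, the data determine the joint law of these variables at any $T$ prices. For fixed $x$, the function $V_z=\pi(z)+z^\top x$ is strongly convex with minimum $Y_x$.

\emph{(i), Part 1: A curvature formula.} Where $\nabla V_z\ne0$, let $O_z$ be a $d\times(d-1)$ matrix whose columns form an orthonormal basis of the orthogonal complement of $\nabla V_z$. Put $J_z=\det(O_z^\top H_zO_z)$, which does not depend on the choice of basis, and $J_z=1$ if $d=1$. For $y>Y_x$, the level set $\{V_z=y\}$ is a closed convex $C^2$ hypersurface with Gauss--Kronecker curvature $J_z/|\nabla V_z|^{d-1}>0$. Its Gauss map is a diffeomorphism onto the unit sphere, so the curvature integrates to the area $c_d$ of that sphere, with $c_1=2$. For $y<Y_x$ the level set is empty. For continuous $\psi\ge0$ with compact support, the coarea formula and Tonelli's theorem give
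\begin{equation}\label{eq:gb}
c_d\int\psi(y)\,P(Y_x<y)\,dy=\int_{\R^d}E\Big[\psi(V_z)\,|\nabla V_z|^{2-d}J_z\,\one\{\nabla V_z\ne0\}\Big]\,dz .
\end{equation}
The law of $\xi=(V_z,\nabla V_z)$ is identified. It remains to identify $E[J_z\mid\xi]$ for each fixed $z$. This is trivial if $d=1$, so let $q=d-1\ge1$.

\emph{(i), Part 2: The average determinant.} Take the prices $z,z+\epsilon v_1,\dots,z+\epsilon v_{T-1}$ and let $\epsilon\to0$. Difference quotients identify the joint law of $(\xi,H_zv_1,\dots,H_zv_{T-1})$. Two observationally equivalent populations therefore agree on
\begin{equation}\label{eq:mom}
E\Big[\Big(\sum_{t=1}^{T-1}u_t^\top H_zv_t\Big)^{q}\ \Big|\ \xi\Big]
\end{equation}
for all rational vectors $u_t,v_t$, outside one null set of values of $\xi$. Use regular conditional laws of the bounded matrix $H_z$. Then \eqref{eq:mom} is a polynomial in $(u_t,v_t)$, so the agreement extends to all real vectors. In particular, the vectors may depend on $\xi$.

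Fix such a $\xi$ with $\nabla V_z\neq0$, fix $O=O_z$, and write $A=O^\top H_zO$. The choice $u_t=O(a_t+b_t)$ and $v_t=O(a_t-b_t)$ with $a_t,b_t\in\R^q$ gives
\[
\sum_tu_t^\top H_zv_t=\tr(SA),\qquad S=\sum_{t=1}^{T-1}(a_ta_t^\top-b_tb_t^\top).
\]
Since $q\le2(T-1)$, these $S$ include all symmetric $q\times q$ matrices with $\lceil q/2\rceil$ positive and $\lfloor q/2\rfloor$ negative eigenvalues. Such matrices form a nonempty open set.

The polynomials $A\mapsto\tr(SA)^q$, with $S$ in a nonempty open set, span all homogeneous polynomials of degree $q$ in $A$. Indeed, a linear functional that annihilates them defines a polynomial in $S$ that vanishes on an open set, and hence everywhere. The $q$th powers of all linear forms span by polarization, so the functional is zero. Thus $\det A$ is a linear combination of these polynomials, and the two populations agree on $E[J_z\mid\xi]$. By \eqref{eq:gb} they have the same law of $Y_x$.

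\emph{(ii), Part 1: Two populations with the same data.} Let $\chi$ be a smooth function on $\R$ with $0\le\chi''\le1$, with $\chi=0$ on $(-\infty,0]$, and with $\chi''=1$ on $[1,\infty)$. Let $e$ be the first unit vector of $\R^d$. Index individuals by symmetric matrices
\[
\Theta=\begin{pmatrix}H&b\\ b^\top&a\end{pmatrix}\in\R^{(d+1)\times(d+1)}
\]
in a small ball $\mathcal B$ around the identity. With $\bar z=(z^\top,1)^\top$, set
\[
\pi_\Theta(z)=\tfrac12\bar z^\top\Theta\bar z+\chi(e^\top z),\qquad Y_x(\Theta)=\min_z\{\pi_\Theta(z)+z^\top x\}.
\]
The Hessian of $\pi_\Theta$ has eigenvalues in $[1/2,3]$. By duality these paths satisfy Assumption \ref{as:multi} and have value function $\pi_\Theta$. The observations at prices $z_1,\dots,z_T$ are a function of $(\Theta\bar z_1,\dots,\Theta\bar z_T)$.

Let $\partial_\Theta$ be the symmetric matrix of operators with entries $\partial/\partial\Theta_{jj}$ on the diagonal and $\frac12\,\partial/\partial\Theta_{jk}$ off it. Put $\mathcal D=\det\partial_\Theta$. Choose a smooth function $\rho\ge0$, not identically zero, with compact support in $\mathcal B$. For symmetric $S$, integration by parts gives
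\[
\int e^{i\tr(S\Theta)}\,\mathcal D\rho\,d\Theta=(-i)^{d+1}\det S\int e^{i\tr(S\Theta)}\rho\,d\Theta .
\]
Every linear functional $\sum_{t=1}^Tu_t^\top\Theta\bar z_t$ equals $\tr(S\Theta)$ for a symmetric $S$ of rank at most $2T\le d$, so that $\det S=0$. The image of the signed density $\mathcal D\rho$ under $\Theta\mapsto(\Theta\bar z_t)_{t\le T}$ thus has zero Fourier transform and vanishes. In particular, $\int\mathcal D\rho=0$. Let $p$ be the uniform density on $\mathcal B$. For small $\epsilon>0$, the functions $p_\pm=p\pm\epsilon\mathcal D\rho$ are probability densities that generate the same data at all prices. Their means satisfy
\begin{equation}\label{eq:gap}
E_+[Y_x]-E_-[Y_x]=2\epsilon(-1)^{d+1}\int\rho\,\mathcal DY_x\,d\Theta .
\end{equation}

\emph{(ii), Part 2: The means differ.} For positive definite $H$ let
\[
\ell(\Theta)=\min_z\tfrac12\bar z^\top\Theta\bar z=\tfrac12(a-b^\top H^{-1}b).
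\]
Expanding the determinant along its last row and column gives
\[
\mathcal D=\partial_a\det\partial_H-\tfrac14\sum_{j,k}\adj(\partial_H)_{jk}\,\partial_{b_j}\partial_{b_k}.
\]
The first term annihilates $\ell$. Moreover $\partial_{b_j}\partial_{b_k}\ell=-(H^{-1})_{jk}=-(\partial_H)_{jk}\log\det H$. Hence $\mathcal D\ell=\frac d4\det(\partial_H)\log\det H$. The symmetric Cayley identity (Caracciolo, Sokal and Sportiello 2013, Theorem 2.2) states that
\[
\det(\partial_H)\,(\det H)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{d-1}2\big)(\det H)^{s-1}.
\]
Differentiating it at $s=0$ yields
\[
\mathcal D\ell=\frac{\gamma}{\det H},\qquad\gamma=\frac{d!}{2^{d+1}} .
\]

Let $x_0=-\nabla\pi_I(-e)$ and $x_1=-\nabla\pi_I(2e)$, where $I$ is the identity matrix. If $\mathcal B$ is small enough, the minimizer that defines $Y_{x_0}(\Theta)$ lies in $\{e^\top z<0\}$ and the one that defines $Y_{x_1}(\Theta)$ lies in $\{e^\top z>1\}$, for all $\Theta\in\mathcal B$. On each of these half-spaces the objective is a strictly convex quadratic, so its minimum is the minimum of that quadratic. Therefore $Y_{x_j}(\Theta)=\ell(\Theta+\Theta_j)$ for fixed symmetric matrices $\Theta_0$ and $\Theta_1$ whose upper left blocks are $0$ and $ee^\top$. Since $\mathcal D$ has constant coefficients,
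\[
\mathcal DY_{x_0}=\frac{\gamma}{\det H}>\frac{\gamma}{\det(H+ee^\top)}=\mathcal DY_{x_1}>0\qquad\text{on }\mathcal B .
\]
By \eqref{eq:gap}, the two populations differ in $E[Y_{x_0}]$ and in $E[Y_{x_1}-Y_{x_0}]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:est}}
\begin{proof}
The weight satisfies $0\le\omega\le\bar\omega$ for a constant $\bar\omega$. Part (i) follows from \eqref{eq:main} and the central limit theorem.

For (ii), each summand equals $\varphi_b(V)+\omega\one\{|V-y|<b\}/(2b)$ and lies in $[0,1+\bar\omega/(2b)]$. By \eqref{eq:main}, its mean is the average of the distribution function of $\mu_x$ over $[y-b,y+b]$, which is at most one. Its second moment is therefore at most $1+\bar\omega/(2b)$, and the variance of the estimator is $O(1/(nb))$. Because the window is symmetric, the bias is $O(b^s)$. The stated choice of $b$ gives the rate.
\end{proof}

\end{document}
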